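\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\cR}{\mathcal R}
\newcommand{\Pit}{\Pi^\natural}
\newcommand{\Bt}{B^\natural}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{\bf Sharp Thresholds for Linear Regression with Shuffled Labels,\\ Even with Fewer Samples than Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
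We study exact recovery of the permutation in $Y=\Pit X\Bt+W$, where $X\in\RR^{n\times p}$ is sub-gaussian, $W$ is Gaussian, and the unknown signal $\Bt\in\RR^{p\times m}$ has stable rank $r$. The one-step estimator of Zhang and Li is guaranteed to work when $n\gg p\log^5n$ and the signal-to-noise ratio $s$ is at least a constant. We show that neither condition is necessary. Computationally, our estimator solves a bounded number of linear assignment problems and needs no model parameters. Statistically, when $r\gg\log n$ and up to $n/4$ rows are permuted, it attains two thresholds with their exact constants:
$(i)$ the sample size $n=4p\log n/r$, which can be far below $p$, whenever $ms^2\gg r$; and
$(ii)$ the ratio $s=\frac{2\log n}{m}\bigl(1+\sqrt{1+mp/(n\log n)}\bigr)$, whenever $nr\gg p\log n$.
For Gaussian $X$ and $r\le\min(m,p)/5$, every estimator fails below these thresholds in the mini-max sense. We also show that the optimal sample size has order $p\min\{1,\log n/r\}$ down to $r=1$.
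\end{abstract}

\section{Introduction}
When covariates and responses are recorded separately, part of the correspondence between them may be lost. This happens in record linkage, in de-anonymization, and in sensor networks whose packets carry no identifier. The standard model is
\begin{equation}\label{eq:model}
Y=\Pit X\Bt+W,
\end{equation}
where $X\in\RR^{n\times p}$ and $Y\in\RR^{n\times m}$ are observed. The permutation matrix $\Pit$ and the signal $\Bt\in\RR^{p\times m}$ are unknown, and the noise $W$ has entries of variance $\sigma^2$. Let $h$ be the number of rows moved by $\Pit$. The stable rank and the signal-to-noise ratio (snr) are
\[
r=\|\Bt\|_F^2/\|\Bt\|^2,\qquad s=\|\Bt\|_F^2/(m\sigma^2).
\]
Zhang and Li \cite[Theorems 4 and 5]{ZL} give conditions, listed in Table~\ref{tab}, under which maximizing $\ip{\Pi}{YY^\top XX^\top}$ recovers $\Pit$. They all require $n\gg p$ and an snr bounded away from zero. This paper determines how far both requirements can be lowered.

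\subsection{Related work}
For a single observation ($m=1$), identifiability is studied in \cite{UHV}. Pananjady et al.\ \cite{PWC} show that the snr must be polynomial in $n$, and Lufkin et al.\ \cite{LWX} locate the threshold at $n^4$ when $p=o(n)$.

For multiple observations, Zhang et al.\ \cite{ZSL} show that a large stable rank reduces the required snr. Efficient estimators for partly shuffled data appear in \cite{SBL,ZL}, and their phase transitions are predicted by message passing in \cite{ZLphase}. The guarantees of \cite{SBL,ZL} need $n>p$. The extension to $p>n$ in \cite{ZLsparse} assumes that $\Bt$ is sparse.

The case where $X$ is Gaussian and $\Bt$ is a multiple of an orthogonal matrix is called Procrustes matching. The recent results of Niu et al.\ \cite{NSX} and Wang and Hu \cite{WH} on that problem are the closest to ours. We compare with them in Section~\ref{sec:related}.

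\subsection{Contributions}
\begin{itemize}
\item We delete the diagonals of the two Gram matrices in the estimator of \cite{ZL}. The resulting one-step estimator succeeds under a single condition, which covers all three regimes of \cite{ZL} and allows $p\gg n$, $s\to0$ and $h/n\to1$ (Theorem~\ref{thm:one}).
\item Our main result is that a bounded number of repetitions of this step attains the mini-max thresholds for both the sample size and the snr, with exact constants (Theorems~\ref{thm:lower} and~\ref{thm:sharp}, Corollary~\ref{cor:sharp}). This includes the range where the threshold for known $\Bt$ is unattainable.
\item As a complement, we treat every stable rank $r\ge1$ with $n\ge Cp$ samples (Theorem~\ref{thm:small}), including the regime left open in \cite{ZL}.
\end{itemize}

\begin{table}[h]
\centering\small
\caption{Sufficient conditions for exact recovery when $h\le cn$. The value $s^*$ is defined in \eqref{eq:sstar}. The third row assumes log-concave entries, and the last row assumes condition (S) below.}\label{tab}
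\medskip
\begin{tabular}{@{}llll@{}}\toprule
&stable rank&sample size&snr\\\midrule
\cite{ZL}, easy&$r\gg\log^4n$&$n\gg p\log^5n$&$s\ge c$\\
\cite{ZL}, medium&$r\gg\log n$&$n\gg p\log^5n$&$s\ge\log^Cn$\\
\cite{ZL}, hard&$r\ge C(\eps)$&$n\gg(p\log^5n)^{1+\eps}$&$s\ge n^{C/r}\log^Cn$\\\midrule
Corollary~\ref{cor:sharp}$(i)$&$r\gg\log n$&$n\ge(4+\eps)p\log n/r$&$s\gg\sqrt{r/m}$\\
Corollary~\ref{cor:sharp}$(ii)$&$r\gg\log n$&$n\gg p\log n/r$&$s\ge(1+\eps)s^*$\\
Corollary~\ref{cor:all}&$r\ge1$&$n\ge Cp\min\{1,\log n/r\}$&$s\ge Cn^{17/r}$\\\bottomrule
\end{tabular}
\end{table}

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\delta_{ab}$ for the Kronecker delta. The matrix $\cH(M)$ is $M$ with its diagonal set to zero, and $M_E$ consists of the rows of $M$ indexed by $E$. Positive constants $c,C$ may change from line to line. In the statements they depend only on the sub-gaussian constant $K$. Limits are taken as $n\to\infty$, with all other model parameters allowed to depend on $n$. We write $a\ll b$ for $a/b\to0$ and $a\sim b$ for $a/b\to1$. The abbreviation w.h.p.\ means with probability tending to one.

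\subsection{Road map}
Section~\ref{sec:setting} gives the estimator and the lower bounds. Section~\ref{sec:multi} contains the main results, and Section~\ref{sec:small} treats small stable rank. All proofs are in the appendices.

\section{Problem Setting}\label{sec:setting}
In \eqref{eq:model}, the pair $(\Pit,\Bt)$ is deterministic, with $\Bt\ne0$ and $h<n$. The entries of $X$ are independent, with mean zero, variance one and $\|X_{ij}\|_{\psi_2}\le K$. The entries of $W$ are i.i.d.\ $N(0,\sigma^2)$ and independent of $X$. Our conditions are expressed through the effective signal strength
\begin{equation}\label{eq:Gamma}
\Gamma_k=\left[\frac1{ms}+\frac{np}{k^2}\left(\frac1r+\frac2{ms}+\frac1{ms^2}\right)\right]^{-1},\qquad1\le k\le n.
\end{equation}
It increases with $k$, $r$ and $s$. The first term in the bracket is present even if $\Bt$ is known. The second is the cost of learning $\Bt$ from $n$ pairs of which $k$ are correct.

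\subsection{Estimator and its design insight}
\noindent\textbf{Algorithm 1.} Set $\Pi_0=I$. For $t=0,1,\dots$, maximize over permutation matrices:
\[
\Pi_{t+1}\in\arg\max_\Pi\ \ip{\Pi}{\cH(YY^\top)\,\Pi_t\,\cH(XX^\top)}.
\]
In the matrix $YY^\top XX^\top$, a correct pair receives a score of about $(n-h)\|\Bt\|_F^2$. The diagonals of the two Gram matrices add about $p(1+1/s)\|\Bt\|_F^2$ to every entry $(i,i)$, whether or not row $i$ was moved. This bias dominates when $p$ is large or $s$ is small, and deleting the diagonals removes it. The later steps raise the number of correct pairs from $n-h$ to $n$, which yields the exact constants.

If $X$ has full column rank, $\Bt$ can then be estimated by $X^\dagger\Pi_t^\top Y$. If $p>n$, we recover only the permutation.

\subsection{Computational cost}
The Gram matrices cost $O(n^2(p+m))$ operations. Each step costs $O(n^3)$, the same order as the linear assignment one would solve if $\Bt$ were known. The algorithm uses no knowledge of $\sigma$, $r$ or $h$.

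\subsection{Mini-max lower bounds}
Let $X$ be standard Gaussian and $\sigma=1$. Define
\[
\cR(r,s,h)=\inf_{\widehat\Pi}\ \sup_{(\Pit,\Bt)}\PP(\widehat\Pi\ne\Pit).
\]
The infimum is over all estimators. The supremum is over pairs with stable rank at least $r$, snr at least $s$, and at most $h$ permuted rows. Let
\[
\Gamma^\circ=m\Bigl[\frac1s+\frac pn\Bigl(1+\frac1s\Bigr)^2\Bigr]^{-1},
\]
which is the value of $\Gamma_n$ at $r=m$.

\begin{theorem}\label{thm:lower}
Fix $\eps\in(0,1)$ and let $h\ge n^{1-o(1)}$. Then $\cR(r,s,h)\to1$ in each of the following cases.
\begin{itemize}
\item[(a)] $\Gamma^\circ\le(4-\eps)\log n$, where $\min(m,p)\gg\log n$ and $r\le(1-\eps)mp/(\sqrt m+\sqrt p)^2$.
\item[(b)] $nr\le(4-\eps)p\log n$, where $p\gg n$, $r\le\max\{1,(1-\eps)m\}$, and $s<\infty$ is arbitrary.
\end{itemize}
\end{theorem}

\section{Multiple Observations Model}\label{sec:multi}
Exact recovery requires the rows of $X\Bt$ to be distinct. The following condition ensures that they are separated.
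\begin{itemize}
\item[(S)] Either $r\ge C_0\log n$ for a large constant $C_0$, or every $X_{ij}$ has a density bounded by $K$.
\end{itemize}
Log-concave variables of unit variance satisfy the second alternative.

\begin{theorem}[One step]\label{thm:one}
Assume {\rm(S)} and $\Gamma_{n-h}\ge Cn^{34/r}\log n$. Then $\PP(\Pi_1=\Pit)\ge1-Cn^{-2}$.
\end{theorem}

\begin{theorem}[Exact constant]\label{thm:sharp}
For every $\eps>0$ there is an integer $t_0(\eps)$ with the following property. If $r\gg\log n$ and
\[
\Gamma_n\ge(4+\eps)\log n,\qquad\Gamma_{n-h}\ge(2+\eps)\log n,
\]
then w.h.p.\ $\Pi_t=\Pit$ for all $t\ge t_0(\eps)$.
\end{theorem}

If $h\le n/4$, then $\Gamma_{n-h}\ge\frac9{16}\Gamma_n$, so for $\eps\le1/4$ the first inequality implies the second. Put
\begin{equation}\label{eq:sstar}
s^*=\frac{2\log n}{m}\left(1+\sqrt{1+\frac{mp}{n\log n}}\right).
\end{equation}

\begin{corollary}\label{cor:sharp}
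Let $n^{1-o(1)}\le h\le n/4$ and $\log n\ll r\le\min(m,p)/5$. Fix $\eps\in(0,1)$ and write $\cR=\cR(r,s,h)$.
\begin{itemize}
\item[(i)] \textbf{Sample size.} Let $ms^2\gg r$. Then $\cR\to0$ if $nr\ge(4+\eps)p\log n$, and $\cR\to1$ if $nr\le(4-\eps)p\log n$.
\item[(ii)] \textbf{Signal-to-noise ratio.} Let $nr\gg p\log n$. Then $\cR\to0$ if $s\ge(1+\eps)s^*$, and $\cR\to1$ if $s\le(1-\eps)s^*$.
\item[(iii)] \textbf{All cases.} $\cR\to0$ if $\Gamma_n\ge(4+\eps)\log n$, and $\cR\to1$ if $\Gamma_n\le(2-\eps)\log n$.
\end{itemize}
Algorithm 1 achieves each positive statement in a bounded number of steps. It does so for every sub-gaussian design, and without the upper bound on $r$ or the lower bound on $h$.
\end{corollary}

\subsection{Results discussion}
\paragraph{Comparison with the original one-step estimator.}
Write $k=n-h$. For $r\ge C_0\log n$, the condition of Theorem~\ref{thm:one} is equivalent, up to constants, to
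\[
k^2r\ge Cnp\log n\qquad\text{and}\qquad s\ge C\left(\frac{\log n}m+\sqrt{\frac{np\log n}{k^2m}}\right).
\]
These inequalities hold throughout the easy and medium regimes of \cite{ZL}, even for some $s\to0$. Thus the two regimes merge. If $r\ge cp$ and $s\ge c$, then $C\sqrt{n\log n}$ correctly placed rows suffice.

For $k\ge cn$ and any $r$, the condition follows from $\min\{s,n/p\}\ge Cn^{35/r}$, because $m\ge r$ and $\log n\le rn^{1/r}$. This covers the hard regime, up to its unspecified constants, and removes its logarithmic factors.

The original estimator cannot give these guarantees.

\begin{proposition}\label{prop:fail}
Suppose that $\min\{r,\Gamma_{n-h}\}\ge C\log n$, $h>0$ and $p(1+1/s)\ge3(n-h)$. With probability at least $1-Cn^{-2}$, the matrix $\Pit$ does not maximize $\ip{\Pi}{YY^\top XX^\top}$.
\end{proposition}

\paragraph{Statistical optimality.}
If $mp\ll n\log n$, then $s^*\sim4\log n/m$. This is the threshold of Gaussian database alignment \cite{DCK}, in which $\Bt$ is known. If $mp\gg n\log n$, then $s^*\sim2\sqrt{p\log n/(mn)}$, which is larger by an unbounded factor. Corollary~\ref{cor:sharp} shows that this cost is unavoidable, and that polynomial running time adds nothing to it.

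\subsection{Proof outline}
\paragraph{Stage I. Fixed pairings.} We condition on the few records involved in a given set of scores. These scores then become quadratic forms in the other records. This proves Theorem~\ref{thm:one} and gives tail bounds with the exact Gaussian exponent. It follows that $\Pi_1$ makes at most $n^{1-\gamma}$ errors, and that $\Pit$ is a fixed point of the iteration with a linear margin.

\paragraph{Stage II. Dependence between iterates.} We bound the effect of $d$ wrong pairs on any $d$ matched scores, uniformly over all choices. The bound is of order $d^{3/2}\sqrt n\log n$, while the margin is of order $dn$. Hence each step divides the number of errors by a power of $n$, without sample splitting.

\paragraph{Stage III. Lower bound.} We give $\Bt$ a Gaussian prior and reveal all but $n^{1-o(1)}$ of the pairs. The posterior is then explicit, and some transposition beats the truth.

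\subsection{Discussion of related work}\label{sec:related}
In Procrustes matching, $r=m=p$ and the squared correlation is $s/(1+s)$. Niu et al.\ \cite{NSX} give a polynomial-time algorithm when it exceeds a constant near $0.58$. They also show that recovery is statistically possible when it exceeds $C\max\{\log n/p,\sqrt{\log n/n}\}$. So recovery with $p\gg n$ was known for orthogonal signals.

Wang and Hu \cite{WH} show, by exhaustive search, that an unknown Gaussian law costs nothing when $p+m\ll\sqrt{n\log n}$. For $p=m$ of order $\sqrt{n\log n}$, they find the threshold for almost exact recovery. There they also prove a converse for exact recovery under a Haar prior, and conjecture that it is sharp.

Both papers allow arbitrary permutations, which we do not. For partly shuffled data, we obtain matching constants for exact recovery in polynomial time. We also allow unequal dimensions, general spectra and non-Gaussian designs.

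Several ingredients are borrowed. Algorithm 1 is the projected power method for graph matching \cite{OV,ABT}, applied to Gram matrices. The analysis in \cite{ABT} concerns independent edge weights. Diagonal deletion is used in clustering \cite{Nd,AFW}, and Ndaoud's threshold for Gaussian mixtures \cite{Nd} has the same algebraic form as \eqref{eq:sstar}. The constant in Corollary~\ref{cor:sharp}$(i)$ agrees with that of Gaussian graph matching \cite{Ga,WXY} at squared edge correlation $r/p$. Union bounds over cycles appear in \cite{DCK}. Converses by transpositions appear in \cite{Ga,WXY,WH}, and \cite{WH} also uses a linear score built from a posterior mean.

\section{Small Stable Rank}\label{sec:small}
For $r\ll\log n$, Theorem~\ref{thm:one} needs $n\gg p$. Two standard devices remove this loss: a robust initial fit, in the spirit of \cite{SBL}, and alternating minimization.

\medskip\noindent\textbf{Algorithm 2.} Let $B_0$ minimize the convex function $\sum_i\|Y_{i,:}-X_{i,:}B\|$. For $t=1,\dots,\lceil\log_2n\rceil$, set
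\[
\Pi_t\in\arg\max_\Pi\ip{\Pi}{YB_{t-1}^\top X^\top},\qquad B_t=X^\dagger\Pi_t^\top Y.
\]

\begin{theorem}\label{thm:small}
Assume {\rm(S)}, $n\ge Cp$, $h\le cn$ and $s\ge Cn^{17/r}$. Then Algorithm 2 returns $\Pit$ with probability at least $1-Cn^{-2}$.
\end{theorem}

Using Theorem~\ref{thm:one} for $r\ge\log n$ and Theorem~\ref{thm:small} otherwise gives the following.

\begin{corollary}\label{cor:all}
Assume {\rm(S)}, $h\le cn$ and $s\ge Cn^{17/r}$. If $n\ge Cp\min\{1,\log n/r\}$, then $\Pit$ is recovered in polynomial time with probability at least $1-Cn^{-2}$.
\end{corollary}

Conversely, for $r\le\max\{1,(1-\eps)m\}$, Theorem~\ref{thm:lower}(b) shows that no finite snr suffices when $n\ll p\min\{1,\log n/r\}$.

\section{Concluding Remarks}
A large stable rank reduces the number of samples needed for permutation recovery, as well as the snr. Some constants remain open. When the sample size and the snr are both critical, Corollary~\ref{cor:sharp}$(iii)$ leaves a factor of two. We have not determined exact constants for $r=O(\log n)$, or the exact snr constant for nearly orthogonal signals. We also do not know whether the thresholds can be attained efficiently for every fixed $h/n<1$.

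\appendix
\section{Appendix for Section~\ref{sec:multi}}
\subsection{Notations}\label{app:not}
Write $L=\log n$ and $B=\Bt$. Rescaling $Y$ does not change the estimated permutations, so we take $\|B\|_F=1$. Then $\|B\|^2=1/r$ and $\sigma^2=1/(ms)$.

Let $x_a$ be the $a$th row of $X$. Let $y_a=B^\top x_a+w_a$ be the response that belongs to it, with $w_a=\sigma z_a$. Thus the $i$th row of $Y$ is $y_{\pi^\natural(i)}$. The \emph{records} $\xi_a=(x_a,z_a)\in\RR^{p+m}$ are independent and have independent standardized sub-gaussian coordinates. Define
\begin{gather*}
D=\begin{pmatrix}B\\\sigma I_m\end{pmatrix},\qquad\Sigma=D^\top D,\qquad f_a=Dy_a=DD^\top\xi_a,\qquad g_b=(x_b,0),\\
T_{ab}=\ip{f_a}{g_b}=x_b^\top BB^\top x_a+x_b^\top Bw_a,\qquad v=\frac1r+2\sigma^2+m\sigma^4,\qquad\kappa=1+\frac Lr\le n^{1/r}.
\end{gather*}
Using $r\le\min(m,p)$, one checks that
\begin{equation}\label{eq:v}
\Gamma_k^{-1}=\sigma^2+\frac{npv}{k^2},\qquad\max\bigl\{\|\Sigma\|_F^2,\ r\|\Sigma\|^2,\ \|\Sigma\|,\ \sigma^2\tr\Sigma\bigr\}\le v.
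\end{equation}
Let $G_{ab}=\ip{y_a}{y_b}$ and $H_{ab}=\ip{x_a}{x_b}$ for $a\ne b$, with $G_{aa}=H_{aa}=0$. For a permutation $\tau$, let $d(\tau)$ be the number of points it moves, and put
\[
S^\tau_{ab}=\sum_uG_{au}H_{\tau(u)b}.
\]
Let $\pi_t$ be the permutation of $\Pi_t$ and $\tau_t=\pi_t\circ(\pi^\natural)^{-1}$. Then $\tau_0$ is deterministic and has $n-h$ fixed points. In Algorithm 1, $\tau_{t+1}$ maximizes $\sum_aS^{\tau_t}_{a\rho(a)}$ over permutations $\rho$. Success means $\tau_t=\id$.

Let $\cF$ be the event that, for all $a,b\in[n]$,
\begin{align}
|\ip{x_a}{x_b}-p\delta_{ab}|&\le C\sqrt{\kappa pL},&|\ip{y_a}{y_b}-\delta_{ab}\tr\Sigma|&\le C\sqrt{\kappa vL},\label{F1}\\
|\ip{f_a}{f_b}-\delta_{ab}\|\Sigma\|_F^2|&\le Cv\sqrt{\kappa L/r},&\|x_a\|_\infty^2&\le C\log(np),\label{F2}\\
|x_a^\top BB^\top x_b-\delta_{ab}|&\le C\sqrt{\kappa L/r},&|x_b^\top Bw_a|&\le C\sigma\sqrt{\kappa L}.\label{F3}
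\end{align}
On $\cF$ we have, for all indices,
\begin{equation}\label{eq:crude}
|G_{au}H_{u'b}|\le C\kappa L\sqrt{pv},\qquad|T_{ab}|\le\|f_a\|\|g_b\|\le C\kappa\sqrt{pv}.
\end{equation}
Finally, let $\Delta=\min_{a\ne b}\|B^\top(x_a-x_b)\|$.

\subsection{Proofs of Theorem~\ref{thm:one} and Proposition~\ref{prop:fail}}
Let $k=n-h$ and $S=S^{\tau_0}$. We work on the events of Lemmas~\ref{lem:good} and~\ref{lem:expand}. There $\Delta^2\ge cn^{-16/r}$, and every $S_{ab}/k$ is within $e_n=C\kappa\sqrt{L/\Gamma_k}$ of $x_a^\top BB^\top x_b$.

\begin{proof}[Proof of Theorem~\ref{thm:one}]
For every permutation $\rho$,
\[
\frac1k\sum_a(S_{aa}-S_{a\rho(a)})\ge\frac12\sum_a\|B^\top(x_a-x_{\rho(a)})\|^2-2e_nd(\rho)\ge d(\rho)\Bigl(\frac{\Delta^2}2-2e_n\Bigr).
\]
Since $\kappa\le n^{1/r}$, the hypothesis makes the right side positive for $\rho\ne\id$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
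We have $\tr\Sigma=1+1/s$ and $v\le(\tr\Sigma)^2/r$. By \eqref{F1} and \eqref{F3}, the matrices $XX^\top/p$, $YY^\top/\tr\Sigma$ and $S/k$ are entrywise within $0.1$ of the identity. Let $M=YY^\top XX^\top$. For each moved row $i$, adding back the diagonal terms gives
\[
M_{ii}-M_{i\pi^\natural(i)}\ge(0.9^2-2\cdot1.1\cdot0.1)\,p\tr\Sigma-1.2k>0.
\]
Hence $\ip IM>\ip{\Pit}M$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:sharp} and Corollary~\ref{cor:sharp}}
\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Choose $\delta\in(0,1/2)$ such that $(1+\eps/2)(1-2\delta)^2>1$ and $\eta:=(1+\eps/4)(1-\delta)^2-1>0$. All events below are intersected with $\cF$, which holds w.h.p.

\medskip\noindent\textbf{Step I. The first iterate has few errors.}
Let $k=n-h$ and $S=S^{\tau_0}$. Call an off-diagonal entry bad if $S_{ab}>(1-2\delta)k$, and a diagonal entry bad if $S_{aa}<(1-\delta)k$. By Lemma~\ref{lem:tail}, the expected number of bad entries is at most
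\[
n^{2-(1+\eps/2)(1-2\delta)^2+o(1)}+n^{1-\delta^2/2+o(1)}\le n^{1-3\gamma}
\]
for some $\gamma=\gamma(\eps)>0$. So w.h.p.\ there are at most $n^{1-2\gamma}$ of them. By Lemma~\ref{lem:expand}, w.h.p.\ all entries satisfy $|S_{ab}|\le Ck$. The optimality of $\tau_1$ now gives
\[
0\le\frac1k\sum_a(S_{a\tau_1(a)}-S_{aa})\le-\delta d(\tau_1)+Cn^{1-2\gamma}.
\]
Thus $d(\tau_1)\le n^{1-\gamma}$ for large $n$.

\medskip\noindent\textbf{Step II. The truth has a margin.}
We claim that w.h.p., for every permutation $\rho$,
\begin{equation}\label{eq:margin}
\sum_a(S^{\id}_{aa}-S^{\id}_{a\rho(a)})\ge\delta n\,d(\rho).
\end{equation}
Give the directed edge $a\to b$ the weight $(S^{\id}_{aa}-S^{\id}_{ab})/n$. Fix a simple cycle or path with a bounded number $j$ of edges. Lemma~\ref{lem:tail}, with $\ell=2j$ and $t=(1-\delta)j$, shows that its total weight is below $\delta j$ with probability at most $n^{-(1+\eta)j+o(1)}$.

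Fix an integer $j_0>1/\eta$. There are at most $n^j$ cycles with $j$ edges, and at most $n^{j_0+1}$ paths with $j_0$ edges. Hence w.h.p.\ all cycles with at most $j_0$ edges, and all paths with exactly $j_0$ edges, have average weight at least $\delta$. The same holds for a longer cycle, by averaging over its subpaths with $j_0$ edges. Summing over the cycles of $\rho$ proves \eqref{eq:margin}.

\medskip\noindent\textbf{Step III. Contraction.}
We use the function $\Phi$ and the event of Lemma~\ref{lem:unif}. Suppose $d=d(\tau_t)\le n^{1-\gamma}$, and let $d'=d(\tau_{t+1})$. Let $E_1$ and $E_0$ consist of the pairs $(u,\tau_t(u))$ and $(u,u)$, respectively, for the points $u$ moved by $\tau_t$. Define $F_1,F_0$ in the same way from $\tau_{t+1}$. Then
\[
0\le\sum_a(S^{\tau_t}_{a\tau_{t+1}(a)}-S^{\tau_t}_{aa})=\sum_a(S^{\id}_{a\tau_{t+1}(a)}-S^{\id}_{aa})+\sum_{i,j\in\{0,1\}}(-1)^{i+j}\Phi(F_i,E_j).
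\]
If $d=0$, then \eqref{eq:margin} gives $d'=0$. Otherwise, split each $F_i$ into $\lceil d'/d\rceil$ sets of size at most $d$. By \eqref{eq:margin} and Lemma~\ref{lem:unif},
\[
\delta nd'\le CL(d+d')\sqrt{dn}\le CLn^{1-\gamma/2}(d+d').
\]
So $d'\le n^{-\gamma/3}d$ for large $n$. Therefore $\tau_t=\id$ for all $t\ge1+\lceil3/\gamma\rceil$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
Theorem~\ref{thm:sharp} holds along every sequence of instances, and $\Gamma_k$ increases with $r$ and $s$. So it holds uniformly over the class defining $\cR$. The restrictions on $r$ in Theorem~\ref{thm:lower} hold after decreasing $\eps$, because $mp/(\sqrt m+\sqrt p)^2\ge\min(m,p)/4$. Also, $nr\le4pL$ and $r\gg L$ imply $p\gg n$.

$(i)$ Since $r\le m$, the assumption $ms^2\gg r$ gives $ms\gg r\gg L$. Hence $\Gamma_n^{-1}=(1+o(1))p/(nr)+o(1/L)$. Apply Theorems~\ref{thm:sharp} and~\ref{thm:lower}(b).

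$(ii)$ The value $s^*$ solves $\frac1{ms}+\frac p{nms^2}=\frac1{4L}$. The left side is at most $1/\Gamma^\circ$, so Theorem~\ref{thm:lower}(a) gives the converse. For $s\ge s^*$, the other two terms of $\Gamma_n^{-1}$ are $p/(nr)$ and $2(\frac p{nm}\cdot\frac p{nms^2})^{1/2}$. Both are $o(1/L)$, so Theorem~\ref{thm:sharp} applies when $s\ge(1+\eps)s^*$.

$(iii)$ We have $\Gamma_n^{-1}\le1/\Gamma^\circ+p/(nr)$. Thus $\Gamma_n\le(2-\eps)L$ implies $\min\{\Gamma^\circ,nr/p\}\le(4-2\eps)L$. Apply Theorem~\ref{thm:lower} along subsequences.
\end{proof}

\subsection{Supporting lemmas}
\begin{lemma}\label{lem:good}
We have $\PP(\cF)\ge1-Cn^{-2}$. Under {\rm(S)}, also $\PP(\Delta^2\ge cn^{-16/r})\ge1-Cn^{-2}$.
\end{lemma}
\begin{proof}
The bound on $\|x_a\|_\infty$ is a union bound. The other five inequalities concern $\xi_a^\top M\xi_b-\delta_{ab}\tr M$ for matrices with $\max\{\|M\|_F,\sqrt r\|M\|\}\le\phi$. In order of appearance, $\phi=\sqrt p,\ \sqrt v,\ v/\sqrt r,\ 1/\sqrt r,\ \sigma$. Fact~\ref{f:hw} with $t=4L$ bounds each deviation by $C\phi\sqrt{\kappa L}$.

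If $r\ge C_0L$, then \eqref{F3} gives $\Delta^2\ge1$. In the case of bounded densities, let $j=\lfloor r\rfloor\ge r/2$ and $x=x_a-x_b$. The matrix $jBB^\top$ has trace $j$ and eigenvalues in $[0,1]$. It is therefore a convex combination of orthogonal projections $P$ of rank $j$. By the inequalities of Markov and Jensen, and Fact~\ref{f:rv},
\[
\PP(\|B^\top x\|\le t)\le e^j\,\EE e^{-j\|B^\top x\|^2/t^2}\le e^j\sup_P\EE e^{-\|Px\|^2/t^2}\le(Ct)^j.
\]
Take $t=n^{-8/r}/C$ and sum over the pairs $a\ne b$.
\end{proof}

In the next two lemmas, $\tau$ is a deterministic permutation with $k\ge1$ fixed points. The array $(c_{ab})$ has $\ell$ nonzero entries, each equal to $\pm1$. Let $V$ be the set of row and column indices of these entries, and put
\begin{gather*}
U=\{u:u\notin V,\ \tau(u)\notin V\},\qquad N=\sum_{a,b}c_{ab}f_ag_b^\top,\\
Q=\sum_{u\in U}\bigl(\xi_u^\top N\xi_{\tau(u)}-\delta_{u\tau(u)}\tr N\bigr).
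\end{gather*}
Given the records in $V$, the sum $Q$ is a centered quadratic form in the other records. Its matrix is $P\otimes N$, where $P$ is a partial permutation matrix. The same is true of every sub-sum of $Q$.

\begin{lemma}\label{lem:expand}
On $\cF$,
\begin{equation}\label{eq:expand}
\Bigl|\sum_{a,b}c_{ab}(S^\tau_{ab}-kT_{ab})-Q\Bigr|\le C\ell^2\kappa L\sqrt{pv}.
\end{equation}
With probability at least $1-Cn^{-2}$, we have $|S^\tau_{ab}/k-x_a^\top BB^\top x_b|\le C\kappa\sqrt{L/\Gamma_k}$ for all $a,b$.
\end{lemma}
\begin{proof}
For $u\in U$ and $a,b\in V$, we have $G_{au}H_{\tau(u)b}=\xi_u^\top f_ag_b^\top\xi_{\tau(u)}$. Also $\tr N=\sum c_{ab}T_{ab}$. At most $4\ell$ indices lie outside $U$, so \eqref{eq:crude} gives \eqref{eq:expand}.

For a single entry, Fact~\ref{f:hw} gives $|Q|\le C\sqrt{nL}\,\|f_a\|\|g_b\|$ with probability at least $1-2n^{-4}$. Take a union bound, and use \eqref{eq:v}, \eqref{F3} and \eqref{eq:crude}.
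\end{proof}

\begin{lemma}\label{lem:tail}
Fix $\ell$ and $\alpha,t>0$. Suppose $r\gg L$ and $\Gamma_k\ge\alpha L$. Let $\chi=1$ if $\tau=\id$ or if $(c_{ab})$ consists of one off-diagonal entry, and let $\chi=2$ otherwise. Uniformly in $\tau$ and $(c_{ab})$,
\[
\PP\Bigl(\sum_{a,b}c_{ab}(S^\tau_{ab}/k-\delta_{ab})\ge t,\ \cF\Bigr)\le n^{-\alpha t^2/(2\chi\ell)+o(1)}.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:v}, $\sigma^2=O(1/L)$ and $\sqrt{pv}/k=O(1/\sqrt{nL})$. So on $\cF$, by \eqref{F3} and \eqref{eq:expand}, the sum in question equals
\[
Z+Q/k+o(1),\qquad\text{where }Z=\sum_{a,b}c_{ab}x_b^\top Bw_a.
\]
Let $\cF_V\supseteq\cF$ be the event that \eqref{F1}--\eqref{F3} hold for $a,b\in V$. In Phases I and II we condition on the records in $V$ and assume $\cF_V$. Since $p\ge r\gg L$,
\begin{equation}\label{eq:N}
\|N\|_F^2=\sum c_{ab}c_{a'b'}\ip{f_a}{f_{a'}}\ip{x_b}{x_{b'}}\le(\ell+o(1))pv,\qquad\sum_jN_{jj}^2=O(v\log(np))=o(pv).
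\end{equation}

\noindent\textbf{Phase I. Independent blocks.}
Let $q=\lceil L\rceil$. In each cycle of $\tau$ longer than $q$, mark every $q$th index and the last index. At most $2n/q$ indices are marked. Write $Q=Q_1+Q_2$, where $Q_2$ collects the marked $u$.

The matrix of $Q_2$ has Frobenius norm $O(k/L)$ and operator norm $O(k/\sqrt{nL})$. By Fact~\ref{f:hw}, $Q_2/k=o(1)$ except with probability $2\exp(-L^{3/2})$.

The sum $Q_1$ splits into at most $n$ centered blocks that depend on disjoint sets of records. Each block has at most $q$ terms, so its sub-exponential norm is $O(L\sqrt{pv})$. A centered variable $\zeta$ with $\|\zeta\|_{\psi_1}\le b\le c$ satisfies $\log\EE e^\zeta\le\frac12\EE\zeta^2+Cb^3$. Hence, for $\theta=O(L)$,
\[
\log\EE e^{\theta Q_1/k}\le\frac{\theta^2\Var Q_1}{2k^2}+O\bigl(n(L^{3/2}/\sqrt n)^3\bigr)=\frac{\theta^2\Var Q_1}{2k^2}+o(1).
\]

\noindent\textbf{Phase II. The variance.}
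By the variance formula in Fact~\ref{f:hw},
\[
\Var Q_1\le n\Bigl(\|N\|_F^2+|\tr N^2|+C\sum_jN_{jj}^2\Bigr),\qquad\tr N^2=\sum c_{ab}c_{a'b'}T_{a'b}T_{ab'}.
\]
In all cases $|\tr N^2|\le\|N\|_F^2$. If $\tau=\id$, then $k=n$, and $\tr N^2=O(1)$ by \eqref{F3}. For one off-diagonal entry, $\tr N^2=T_{ab}^2=O(L/r+L\sigma^2)=O(Lv)=o(pv)$. Together with \eqref{eq:N}, each case gives
\[
\Var Q_1/k^2\le\chi\ell\,npv/k^2+o(1/L).
\]

\noindent\textbf{Phase III. Chernoff bound.}
Given $X$, the variable $Z$ is centered Gaussian with variance $\sigma^2\sum_a\|B^\top\sum_bc_{ab}x_b\|^2$. This equals $(\ell+o(1))\sigma^2$ whenever the first inequality of \eqref{F3} holds on $V$, an event that depends only on $X$. Integrating first over the records outside $V$ and then over the noise in $V$, we obtain
\[
\EE\bigl[e^{\theta(Z+Q_1/k)}\mathbf 1_{\cF_V}\bigr]\le\exp\Bigl(\frac{\chi\ell\theta^2}{2\Gamma_k}+o(L)\Bigr).
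\]
Markov's inequality with $\theta=\alpha tL/(\chi\ell)$ finishes the proof.
\end{proof}

A \emph{matching} is a subset of $[n]^2$ whose elements have distinct first coordinates and distinct second coordinates. For matchings $F,E$, let
\[
\Phi(F,E)=\sum_{(a,b)\in F}\ \sum_{(u,u')\in E}G_{au}H_{u'b}.
\]

\begin{lemma}\label{lem:unif}
Suppose $r\ge L$ and $\Gamma_n\ge L$. With probability at least $1-Cn^{-2}$, we have $|\Phi(F,E)|\le CLd\sqrt{dn}$ for all $1\le d\le n$ and all matchings $F,E$ of size at most $d$.
\end{lemma}
\begin{proof}
The assumptions give $\kappa\le2$, $\sigma^2\le1/L$, $pv\le n$ and $\|\Sigma\|\le\min\{v,2/L\}$. On $\cF$ we thus have $|T_{ab}|\le C$, $\|B^\top x_a\|\le C$ and $\|x_a\|^2\le Cp$.

\medskip\noindent\textbf{Phase I. No common index.}
Fix $d$ and matchings $F,E$ such that no index occurs in both. Put $t=10dL$. Let $X_1,X_2,W_2$ have rows $x_{u'},x_u,w_u$ for $(u,u')\in E$, and let $M=X_1^\top(X_2B+W_2)$. Then $\Phi(F,E)=\sum_{(a,b)\in F}x_b^\top My_a$.

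Given the records of $E$, this is a quadratic form in the records of $F$. Its matrix is the Kronecker product of a partial permutation matrix with at most $d$ ones and a matrix of Frobenius norm $\|MD^\top\|_F=\|M\Sigma^{1/2}\|_F$. Its mean is $\#\{a:(a,a)\in F\}\cdot\sum_{(u,u')\in E}T_{uu'}$. By Facts~\ref{f:hw}--\ref{f:gauss}, the following bounds hold on $\cF$ outside an event of probability $Ce^{-t}$:
\begin{gather*}
|\Phi(F,E)|\le Cd^2+Ct\|M\Sigma^{1/2}\|_F,\qquad\|X_1\|^2\le C(p+t),\\
\|X_1^\top W_2\Sigma^{1/2}\|_F\le\sigma\|X_1\|_F\sqrt{\tr\Sigma}+\sigma\|X_1\|\sqrt{2t\|\Sigma\|}.
\end{gather*}
The last one is Gaussian concentration given $X$. Now use $\|X_2B\|_F^2\le Cd$, $\|X_1\|_F^2\le Cdp$, $\sigma^2t\le10d$ and \eqref{eq:v}. They give
\[
\|M\Sigma^{1/2}\|_F^2\le Cd(p+t)\|\Sigma\|+Cdp\,\sigma^2\tr\Sigma\le Cd(pv+d)\le Cdn.
\]
This proves the bound for the fixed pair. There are at most $(n^2+1)^{2d}\le n^{6d}$ pairs $(F,E)$, so a union bound covers all such pairs and all $d$.

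\medskip\noindent\textbf{Phase II. General matchings.}
At most $4d$ elements $(e,e')\in F\times E$ have an index common to $e$ and $e'$. By \eqref{eq:crude}, they contribute at most $CdL\sqrt n$.

For the rest we use the standard decoupling by a random subset \cite[Section 6.1]{V}. Split each matching into its diagonal and off-diagonal pairs. We may then assume that every pair of $F$ has $i$ distinct indices and every pair of $E$ has $j$, where $i,j\in\{1,2\}$. For a uniformly random $J\subseteq[n]$, the remaining sum equals
\[
2^{i+j}\,\EE_J\,\Phi\bigl(F\cap J^2,\ E\cap(J^c)^2\bigr).
\]
Phase I bounds the integrand for every $J$.
\end{proof}

\section{Appendix for Section~\ref{sec:small}}
\begin{proof}[Proof of Theorem~\ref{thm:small}]
We keep the notation of Section~\ref{app:not}. By Fact~\ref{f:sv} and a union bound over subsets, there is $c_1\in(0,1)$ such that, with probability at least $1-Ce^{-cn}$, all singular values of $X$ lie in $[\sqrt n/2,2\sqrt n]$ and
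\[
\|X_E\|\le\sqrt n/40\qquad\text{for all }|E|\le c_1n.
\]
Let $P=XX^\dagger$, let $\overline W$ have rows $w_a$, and let $\omega$ be the largest row norm of $\overline W$ and $P\overline W$. Given $X$, each of these rows is centered Gaussian with covariance at most $\sigma^2I$. So $\omega^2\le C\sigma^2(m+L)\le C\kappa/s$ with probability at least $1-Cn^{-2}$. By Lemma~\ref{lem:good} and the assumption on $s$, we may assume $\omega\le c_1\Delta/320$.

\medskip\noindent\textbf{Step I. The initial fit.}
Let $\Xi=B_0-B$ and $b_i=\|\Xi^\top x_i\|$. Then $n\|\Xi\|_F^2/4\le\sum_ib_i^2\le4n\|\Xi\|_F^2$. At most $c_1n$ of the $b_i$ exceed $2\|\Xi\|_F/\sqrt{c_1}$, and these contribute at most $n\|\Xi\|_F^2/1600$ to $\sum_ib_i^2$. Hence $\sum_ib_i\ge\sqrt{c_1}\,n\|\Xi\|_F/10$.

The moved rows contribute at most $2\sqrt{hn}\,\|\Xi\|_F\le\sqrt{c_1}\,n\|\Xi\|_F/40$ to the last sum, provided $h\le c_1n/6400$. Comparing the objective at $B_0$ and at $B$ gives
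\[
0\ge\sum_{i\text{ fixed}}(b_i-2\omega)-\sum_{i\text{ moved}}b_i\ge\frac{\sqrt{c_1}\,n}{20}\|\Xi\|_F-2n\omega.
\]
Thus $\|B_0-B\|_F\le40\omega/\sqrt{c_1}$.

\medskip\noindent\textbf{Step II. One assignment.}
Let $\rho=\tau_t$, let $E_t$ be the set of points it moves, and put $\cD_t^2=\sum_a\|B^\top(x_a-x_{\rho(a)})\|^2$. Since $\cD_t^2\ge\Delta^2|E_t|$, we have
\begin{equation}\label{eq:D}
\omega\sqrt{|E_t|}\le\cD_t/8,\qquad\Bigl(\sum_a\|y_a-y_{\rho(a)}\|^2\Bigr)^{1/2}\le\tfrac54\cD_t.
\end{equation}
With $\Xi=B_{t-1}-B$, the optimality of $\rho$ reads
\[
0\le-\tfrac12\cD_t^2+\sum_{a\in E_t}\ip{w_a}{B^\top(x_{\rho(a)}-x_a)}+\sum_{a\in E_t}\ip{y_a-y_{\rho(a)}}{\Xi^\top x_{\rho(a)}}.
\]
The Cauchy--Schwarz inequality and \eqref{eq:D} give $\cD_t\le4\|X_{E_t}(B_{t-1}-B)\|_F$. In particular, Step I yields $\cD_1\le\Delta\sqrt{c_1n}$.

\medskip\noindent\textbf{Step III. Contraction.}
Suppose $\cD_t\le\Delta\sqrt{c_1n}$, so that $|E_t|\le c_1n$. We have $X(B_t-B)=P\overline W+PR$, where $R$ is supported on the rows in $E_t$ and $\|R\|_F\le\frac54\cD_t$ by \eqref{eq:D}. The submatrix of $P$ with columns in $E_t$ has norm at most $2\|X_{E_t}\|/\sqrt n\le1/20$. By Step II,
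\[
\cD_{t+1}\le4\omega\sqrt{|E_{t+1}|}+\tfrac14\cD_t\le\tfrac12\cD_{t+1}+\tfrac14\cD_t.
\]
So $\cD_{t+1}\le\cD_t/2$. At the last iteration $\cD_t<\Delta$, which forces $\tau_t=\id$.
\end{proof}

\section{Appendix for Section~\ref{sec:setting}}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to find a prior that lies in the class w.h.p.\ and under which every estimator fails w.h.p. We use Lemma~\ref{lem:bayes}. By Fact~\ref{f:gauss}, a $p\times m'$ matrix with i.i.d.\ $N(0,s'/p)$ entries has w.h.p.\ squared Frobenius norm $(1+o(1))m's'$ and stable rank at least $(1-o(1))m'p/(\sqrt{m'}+\sqrt p)^2$.

(a) Take $m'=m$ and $s'=(1+\eta)s$, with $\eta>0$ small. The prior lies in the class w.h.p., and $m\beta(s')\le(1+\eta)^2\Gamma^\circ\le(4-\eps/2)L$. Since $m\gg L$, also $\beta(s')\to0$.

(b) Take $m'=\min\{m,\lfloor(4-\eps/2)pL/n\rfloor\}$ and $s'=2sm/m'$. Set the other columns of $\Bt$ to zero, so that the corresponding columns of $Y$ carry no information. Since $m'\ll p$, the stable rank is w.h.p.\ at least $\max\{1,(1-o(1))m'\}\ge r$. Finally, $\beta(s')\le n/p\to0$ and $m'\beta(s')\le(4-\eps/2)L$.
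\end{proof}

\begin{lemma}\label{lem:bayes}
Let $X$ and $W$ be standard Gaussian, and let $B$ have i.i.d.\ $N(0,s/p)$ entries. Let $\Pit$ be uniform among the permutations supported on a fixed set $J$ of size $n'=\min\{h,\lfloor n/L^3\rfloor\}=n^{1-o(1)}$. Assume that these four matrices are independent, and put
\[
\beta=\beta(s)=\bigl[1/s+(p/n)(1+1/s)^2\bigr]^{-1}.
\]
If $p\gg L$, $\beta\to0$ and $m\beta\le(4-\eps)L$, then every estimator fails w.h.p.
\end{lemma}
\begin{proof}
Additional columns can only help. Since $\beta\to0$, we may therefore increase $m$ until $\Gamma:=m\beta\sim(4-\eps)L$. Then $m\gg L$.

\medskip\noindent\textbf{Step I. The posterior.}
Let $O=[n]\setminus J$, and define
\[
\Omega=\Bigl(\frac psI+X_O^\top X_O\Bigr)^{-1},\qquad\widehat B=\Omega X_O^\top Y_O,\qquad\Psi=\frac spI-\Omega,\qquad\nu=1+\tr\Omega.
\]
Given $X_O$, the columns of $\widehat B$ are i.i.d.\ $N(0,\Psi)$. Given $(X,Y_O)$, the columns of $B-\widehat B$ are i.i.d.\ $N(0,\Omega)$. Hence the correctly ordered responses in $J$, divided by $\sqrt\nu$, equal $\mu+R$, where
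\[
\mu=X_J\widehat B/\sqrt\nu,\qquad R=(I+E)^{1/2}Z,\qquad I+E=(I+X_J\Omega X_J^\top)/\nu,
\]
and $Z$ is a standard Gaussian $n'\times m$ matrix independent of $(X,Y_O)$. The Bayes estimator orders the rows so as to maximize this Gaussian density. It fails if exchanging two rows of $\mu+R$ strictly increases the density.

\medskip\noindent\textbf{Step II. Spectral estimates.}
Passing to subsequences, we may assume that $p/n$ converges in $[0,\infty]$. We claim that w.h.p.
\begin{equation}\label{eq:spec}
\tr\Psi\sim\nu\beta,\qquad\|\Psi\|=O\Bigl(\frac{\tr\Psi}{\min(n,p)}\Bigr),\qquad\|\Omega\|=O\Bigl(\frac\nu n\Bigr),\qquad\|\Omega\|_F^2=O\Bigl(\frac{\nu^2\beta}n\Bigr).
\end{equation}
An eigenvalue $\lambda$ of $X_O^\top X_O$ gives the eigenvalue $s/(p+s\lambda)$ of $\Omega$ and the eigenvalue $s^2\lambda/(p(p+s\lambda))$ of $\Psi$. Also $1\le\nu=1+s-\tr\Psi$. If $p/n$ is bounded, then $\beta\to0$ forces $s\to0$, and so $\nu\to1$. We apply Fact~\ref{f:sv} in three cases.
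\begin{itemize}
\item If $p/n\to0$, all $p$ eigenvalues satisfy $\lambda\sim n$, and $\beta\sim ns^2/(p+ns)$. The eigenvalues of $\Psi$ are asymptotic to $\beta/p$, and those of $\Omega$ to $s/(p+ns)$. This gives \eqref{eq:spec}.
\item If $p/n$ has a positive finite limit, the $\lambda$ are $O(n)$ and their sum is asymptotic to $np$. Hence $\tr\Psi\sim ns^2/p\sim\beta$ and $\|\Psi\|=O(ns^2/p^2)$.
\item If $p/n\to\infty$, there are $|O|\sim n$ nonzero eigenvalues, all with $\lambda\sim p$. Each gives an eigenvalue of $\Psi$ asymptotic to $s^2/(p(1+s))$. Here $\nu\sim1+s$ and $\beta\sim ns^2/(p(1+s)^2)$.
\end{itemize}
In the last two cases, the claims about $\Omega$ follow from $\|\Omega\|\le s/p$.

By \eqref{eq:spec} and Fact~\ref{f:gauss}, w.h.p.\ $\|\widehat B\|_F^2\sim\nu\Gamma$, and $\widehat B$ has stable rank at least of order $\min(m,n,p)\gg L$. The matrix $X_J$ is independent of $(\widehat B,\Omega)$. So Fact~\ref{f:hw} gives w.h.p., uniformly in $i,j\in J$,
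\begin{equation}\label{eq:mu}
\ip{\mu_i}{\mu_j}=\Gamma(\delta_{ij}+o(1)),\qquad|E_{ij}|=O(L\sqrt{\beta/n}).
\end{equation}
Every column of $E$ thus has squared norm $O(\beta/L)$. Applying Fact~\ref{f:hw} on a $1/4$-net of the unit sphere of $\RR^{n'}$ also gives, w.h.p.,
\[
\|E\|=O\bigl(\sqrt{n'}\,\|\Omega\|_F+n'\|\Omega\|\bigr)/\nu=o(1).
\]
We now condition on $(X,Y_O)$ satisfying these estimates.

\medskip\noindent\textbf{Step III. The effect of a transposition.}
For distinct $i,j\in J$, let $u$ be the difference of the $i$th and $j$th coordinate vectors. Write $(I+E)^{-1}u=qu+e$ with $e\perp u$. Then $q=1+o(1)$ and $\|e\|\le2\|Eu\|=O(\sqrt{\beta/L})$. Exchanging rows $i$ and $j$ subtracts $uu^\top(\mu+R)$ from $\mu+R$. Expanding the quadratic form shows that the log-density changes by
\[
\Lambda_{ij}=-q\|u^\top\mu\|^2+\ip{u^\top\mu}{(e-qu)^\top R}+\ip{u^\top R}{e^\top R}.
\]
The first term is $-2\Gamma+o(L)$, by \eqref{eq:mu}.

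For the second term, note that $\|(I+E)^{1/2}(e-qu)+u\|=o(1)$. So this term differs from
\[
\zeta_{ij}=-\ip{\mu_i-\mu_j}{Z_i-Z_j}
\]
by a centered Gaussian variable of variance $o(L)$.

The third term is a sum of $m$ i.i.d.\ products of Gaussian variables. Its mean is $m\,u^\top Ee=O(1)$. By Fact~\ref{f:hw}, it is within $O(\|e\|\sqrt{mL})=O(\sqrt L)$ of its mean with probability $1-O(n^{-3})$.

A union bound now gives, w.h.p., $\Lambda_{ij}=-2\Gamma+\zeta_{ij}+o(L)$ for all pairs.

\medskip\noindent\textbf{Step IV. The best transposition.}
Split $J$ into halves $J_1,J_2$ and restrict to $i\in J_1$, $j\in J_2$. By \eqref{eq:mu}, the covariance of two variables $\zeta_{ij}/\sqrt\Gamma$ is $4+o(1)$, $1+o(1)$ or $0$ when they share two, one or no indices, respectively. The limiting covariances are those of
\[
\zeta'_{ij}=\gamma_i+\gamma_j+\sqrt2\,\gamma_{ij},
\]
where all $\gamma$'s are independent standard Gaussians.

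In each half, the $\lceil\sqrt n\rceil$ largest $\gamma_i$ are w.h.p.\ at least $(1-o(1))\sqrt L$. These indices form at least $n$ pairs, and among them the largest $\sqrt2\,\gamma_{ij}$ is w.h.p.\ at least $(2-o(1))\sqrt L$. Hence $\max\zeta'_{ij}\ge(4-o(1))\sqrt L$ w.h.p. By Gaussian concentration, the same bound holds in expectation.

The increments of $\zeta'$ between distinct pairs have variance $6$ or $8$. So those of $\zeta/\sqrt\Gamma$ have at least $1-o(1)$ times that variance. The Sudakov--Fernique inequality and Gaussian concentration give $\max\zeta_{ij}\ge(4-o(1))\sqrt{\Gamma L}$ w.h.p. Since $\Gamma\sim(4-\eps)L$, we conclude that w.h.p.
\[
\max_{i,j}\Lambda_{ij}\ge2\sqrt\Gamma\,\bigl(2\sqrt L-\sqrt\Gamma\bigr)-o(L)>0.\qedhere
\]
\end{proof}

\section{Useful Facts}
In Facts~\ref{f:hw} and~\ref{f:sv}, the random entries are independent, with mean zero, variance one and sub-gaussian norm at most $K$.

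\begin{fact}[Hanson--Wright, {\cite[Theorem 6.2.1]{V}}]\label{f:hw}
For a square matrix $M$ and $t>0$, with probability at least $1-2e^{-t}$,
\[
|\xi^\top M\xi-\tr M|\le C(\|M\|_F\sqrt t+\|M\|t).
\]
Direct expansion also gives $\Var(\xi^\top M\xi)=\|M\|_F^2+\tr M^2+\sum_jM_{jj}^2(\EE\xi_j^4-3)$.
\end{fact}

\begin{fact}[{\cite[Theorem 4.6.1]{V}}]\label{f:sv}
For a random $N\times p$ matrix $A$ and $t>0$, with probability at least $1-2e^{-t}$, every unit vector $x$ satisfies $\bigl|\|Ax\|-\sqrt N\bigr|\le C(\sqrt p+\sqrt t)$.
\end{fact}

\begin{fact}[Gaussian inequalities, see {\cite[Chapters 5, 7 and 8]{V}}]\label{f:gauss}
A $b$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $b\sqrt{2t}$ with probability at most $2e^{-t}$. If two finite centered Gaussian processes satisfy $\EE(\zeta_a-\zeta_b)^2\ge\EE(\zeta'_a-\zeta'_b)^2$ for all $a,b$, then $\EE\max\zeta\ge\EE\max\zeta'$ (Sudakov--Fernique). For a standard Gaussian $p\times m$ matrix $Z$ and $\Psi\succeq0$, we have $\EE\|\Psi^{1/2}Z\|\le\sqrt{\tr\Psi}+\sqrt{m\|\Psi\|}$ (Chevet--Gordon).
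\end{fact}

\begin{fact}[{\cite[Theorem 1.1]{RV}}]\label{f:rv}
If the coordinates of a random vector are independent with densities bounded by $K$, then its orthogonal projection onto any $j$-dimensional subspace has a density bounded by $(CK)^j$.
\end{fact}

\end{document}
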